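\documentclass[12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}[theorem]{Problem}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\Rmax{\mathbb{R}_{\max}}
\def\Tmin{T_{\min}}

\begin{document}

\begin{frontmatter}
\title{The complexity of predicting and steering Newton iterations in tropical pseudolinear optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Newton schemes of Parsons, Sergeev and Wang for tropical pseudolinear and pseudoquadratic optimization in $n$ variables, with integer data, a finite optimal value and a given starting value. The least number of steps, over all choices of optimal strategies, can be approximated within a factor $O(n)$ in polynomial time with an oracle from the polynomial hierarchy. Approximating it within $n^{1-\epsilon}$ is PSPACE-hard for every fixed $\epsilon\in(0,1)$. The same threshold governs the choice of strategies. An explicit rule is within a factor $O(n)$ of the best choice on every instance, up to a polynomial additive term, and every rule that is within $n^{1-\epsilon}$ in this sense is PSPACE-hard to compute.
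\end{abstract}
\end{frontmatter}

\section{Introduction}

Tropical optimization works over $\Rmax=\R\cup\{-\infty\}$ with the operations $a\oplus b=\max(a,b)$ and $a\otimes b=a+b$, extended to matrices in the usual way. Its feasible sets were related to mean-payoff games (MPG) by Akian, Gaubert and Guterman~\cite{AGG}. On this basis Gaubert, Katz and Sergeev~\cite{GKS} designed a Newton scheme for tropical linear-fractional programming. Parsons, Sergeev and Wang~\cite{PSW} adapted it to the following problem, in which $x^-$ is the row vector with entries $-x_i$.

\begin{problem}[Pseudolinear optimization]\label{prob}
For $U,V\in\Rmax^{m\times n}$, $b,d\in\Rmax^m$, $p\in\Rmax^n$ and $q\in(\R\cup\{+\infty\})^n$, minimize $x^-\otimes p\oplus q^-\otimes x$ over all $x\in\R^n$ with $U\otimes x\oplus b\leq V\otimes x\oplus d$.
\end{problem}

The optimal value is the least zero of a function $\Phi=\max_\sigma\Phi^\sigma$, where $\sigma$ ranges over the strategies of player Max in a parametric MPG. A Newton step picks a strategy $\sigma$ that is optimal slightly to the left of the current value, and moves to the least zero of $\Phi^\sigma$. The scheme does not say which optimal strategy to pick, so one instance can have many runs.

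The length of a run is at most the number of strategies~\cite{GKS,PSW}. A pseudo-polynomial bound is also given in~\cite{GKS}, where the worst case is left open. Hassan, Aminu and Muhammad~\cite{HAM} use the same count of strategies for a different, bi-objective scheme, and report instances attaining it. Such bounds say little about an individual instance: the one in Example~\ref{ex:choice} has a run of one step and a run of exponentially many steps. We therefore ask how accurately any bound can predict the number of steps, and how close any rule for choosing strategies can come to the best choice.

Throughout, an \emph{instance} consists of Problem~\ref{prob} with integer finite entries written in binary and a finite optimal value, together with a starting value $\lambda_1$. We make the usual assumption that both players can always move. Fix either of the two Newton schemes of~\cite{PSW}, and let $\Tmin$ be the length of its shortest run. An \emph{$\alpha$-estimate} is a number $E$ with $\Tmin\leq E\leq\alpha\Tmin$.

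\begin{theorem}[Prediction]\label{t:predict}
Let $\epsilon\in(0,1)$ be fixed.
\begin{itemize}
\item[(i)] A $(16n+25)$-estimate can be computed in polynomial time with an oracle from the polynomial hierarchy {\rm PH}.
\item[(ii)] Computing an $n^{1-\epsilon}$-estimate is {\rm PSPACE}-hard.
\item[(iii)] Computing a $2^{n^{1/5}}$-estimate is {\rm NP}-hard.
\end{itemize}
\end{theorem}

A \emph{rule} is a function that chooses the next strategy, given the instance and the run so far.

\begin{theorem}[Steering]\label{t:steer}
Let $\epsilon\in(0,1)$ and a polynomial $Q$ be fixed.
\begin{itemize}
\item[(i)] The leftmost rule of Section~\ref{s:box} takes at most $(4n+6)(\Tmin+J)+1$ steps on every instance. Here $J=O(\log(n+W+|\lambda_1|+1))$, and $W$ bounds the absolute values of the finite entries.
\item[(ii)] If a rule takes at most $n^{1-\epsilon}(\Tmin+Q(\text{input length}))$ steps on every instance, then its first choice is {\rm PSPACE}-hard to compute.
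\end{itemize}
\end{theorem}

The leftmost rule runs in polynomial time with an NP oracle. So, unless $\mathrm{PH}=\mathrm{PSPACE}$, the best exponent of $n$ that can be achieved with oracles from PH is exactly $1$ in both theorems. These are statements about the Newton schemes, not about the difficulty of Problem~\ref{prob}. Our hard instances all have optimal value $0$, and their games are solved by evaluating a circuit. The leftmost rule contains a bisection search, so it serves as a benchmark and not as a faster algorithm.

The closest earlier results concern ordinary linear programming. Adler, Papadimitriou and Rubinstein~\cite{APR} and Fearnley and Savani~\cite{FS} proved that following certain simplex rules is PSPACE-complete, and De Loera, Kafer and Sanit\`a~\cite{DKS} proved that optimal pivoting is NP-hard. Allamigeon et al.~\cite{ADLNV} characterized the iteration count of path-following methods on each instance, up to a polynomial factor, by a geometric quantity. Section~\ref{s:box} follows that viewpoint. Our construction uses repeated folding, a known source of functions with exponentially many pieces~\cite{ABGJ,Tel}, and the bottleneck machines of Cai and Furst~\cite{CF}.

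Section~\ref{s:prel} recalls the schemes. Section~\ref{s:box} bounds the length of all runs from below and proves part (i) of both theorems. Section~\ref{s:circ} encodes circuits as instances, and Section~\ref{s:walk} makes Newton iterations follow a prescribed walk. Section~\ref{s:hard} derives the hardness statements, and Section~\ref{s:quad} treats pseudoquadratic objectives. Two circuit constructions are deferred to the Appendix.

\section{Preliminaries}\label{s:prel}

\subsection{The parametric game}

Following~\cite{PSW}, put $N=n+1$ and
\[
A=\begin{pmatrix}U&b\\-\infty&p\\q^-&-\infty\end{pmatrix},\qquad
B(\lambda)=\begin{pmatrix}V&d\\\lambda\otimes I&-\infty\\-\infty&\lambda\end{pmatrix}.
\]
Each column of $A$ and each row of $B$ is assumed to have a finite entry. In one turn, starting from column $j$, Min picks a row $i$ with $A_{ij}$ finite. Then Max picks a column $l$ with $B_{il}$ finite and receives $B_{il}-A_{ij}$. We call column $N$ the \emph{constant node}.

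A strategy $\sigma$ fixes the choice of Max in each row, and $\Phi^\sigma(\lambda)$ is the least mean payment per turn of a cycle consistent with $\sigma$. By~\cite[Section 3]{PSW}, the optimal value $\lambda^*$ is the least zero of $\Phi=\max_\sigma\Phi^\sigma$, and each $\Phi^\sigma$ is a minimum of finitely many \emph{pieces}
\begin{equation}\label{e:piece}
(\gamma\lambda+\delta)/l,\qquad \gamma,\delta,l\in\Z,\quad 1\leq l\leq N,\quad 0\leq\gamma\leq\min(2,l).
\end{equation}
Thus all slopes lie in $\{0\}\cup[1/N,1]$. The number $\zeta(\sigma)=\min\{\lambda\colon\Phi^\sigma(\lambda)\geq0\}$ is at least $\lambda^*$, and it lies in $\frac12\Z$ when finite. A strategy is \emph{optimal} at $\xi$ if $\Phi^\sigma(\xi)=\Phi(\xi)$. It is \emph{left-optimal} at $\xi$ if it is optimal throughout some interval $[\xi',\xi]$ with $\xi'<\xi$.

\subsection{Newton iterations}

Both schemes start from some $\lambda_1\in\frac12\Z$ with $\lambda_1\geq\lambda^*$ and put $\lambda_{k+1}=\zeta(\sigma_k)$ for an \emph{admissible} strategy $\sigma_k$. In~\cite[Algorithm 2]{PSW} this means left-optimal at $\xi_k:=\lambda_k$. In~\cite[Algorithm 3]{PSW} it means optimal at $\xi_k:=\lambda_k-\frac12$. Either way we obtain a \emph{run} $\lambda_1>\dots>\lambda_{T+1}=\lambda^*$, whose \emph{length} is $T$. For $k\leq T$ we have $\xi_k\geq\lambda^*$.

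\begin{proposition}\label{p:step}
Let $\sigma$ be optimal at $\xi\geq\lambda^*$. Then $\zeta(\sigma)\leq\xi-\Phi(\xi)$. If $0\leq\Phi(\rho)<\Phi(\xi)$, then $\zeta(\sigma)\geq\rho-N\Phi(\rho)$.
\end{proposition}
\begin{proof}
The first claim holds because all slopes are at most $1$. For the second, take a piece attaining $\Phi^\sigma(\rho)$. It is at most $\Phi(\rho)$ at $\rho$ and at least $\Phi(\xi)$ at $\xi$. So its slope is positive, hence at least $1/N$, and it is negative to the left of $\rho-N\Phi(\rho)$.
\end{proof}

\subsection{Facts from complexity theory}

Deciding the sign of the value of an MPG is in $\mathrm{NP}\cap\mathrm{coNP}$~\cite{ZP}. Hence, for rational $\lambda$, the value $\Phi(\lambda)$ and an optimal strategy can be found in polynomial time with an NP oracle. The numbers $\Phi^\sigma(\lambda)$ and $\zeta(\sigma)$ are computable in polynomial time~\cite{GKS,PSW}. We also need two classical theorems, the first in its relativized form.

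\begin{proposition}[Stockmeyer~\cite{Sto}]\label{p:stock}
Suppose that each input defines a set of strings of polynomial length, with membership decidable in polynomial time with an {\rm NP} oracle. If $\kappa$ is the size of this set, then a number in $[\kappa,2\kappa]$ can be computed in polynomial time with an oracle from {\rm PH}.
\end{proposition}

\begin{proposition}[Cai and Furst~\cite{CF}]\label{p:CF}
For each language $\mathcal L\in\mathrm{PSPACE}$ there are a polynomial $\pi$ and a polynomial-time function $f$, with values in $\{0,\dots,4\}$, that have the following property. For a word $w$, put $M=2^{\pi(|w|)}$, $a_0=0$ and $a_{i+1}=f(w,i,a_i)$. Then $w\in\mathcal L$ if and only if $a_M=0$.
\end{proposition}

\section{A lower bound on every instance}\label{s:box}

We count the places where $\Phi$ increases, at a resolution comparable to its height. A \emph{level} is an integer $j$ with $1/(4N)\leq2^j<\Phi(\lambda_1)$. Let $J$ be the number of levels. Since $\Phi(\lambda_1)\leq|\lambda_1|+2W$, this $J$ is as in Theorem~\ref{t:steer}. For each level put
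\[
\Phi_j(\lambda)=\max\bigl\{2^j,\ \min\{\Phi(\lambda),\Phi(\lambda_1),2^{j+1}\}\bigr\}.
\]
A \emph{box} of level $j$ is an interval $(i2^j,(i+1)2^j]$ with $i\in\Z$. It is \emph{active} if $\Phi_j$ has different values at its two ends. Let $\kappa$ be the number of active boxes of all levels.

Next we define the \emph{leftmost rule}. When $\lambda_k>\lambda^*$, let $\rho_k$ be the least point with $\Phi(\rho_k)=\Phi(\xi_k)$. If $\rho_k=\xi_k$, the rule takes any admissible strategy. Otherwise it takes any strategy that is optimal at $\rho_k$. By monotonicity, such a strategy is optimal on all of $[\rho_k,\xi_k]$, so it is admissible. In both cases $\sigma_k$ is optimal at $\rho_k$.

Distinct pieces~\eqref{e:piece} meet only at rationals with denominator at most $2N$. Hence $\rho_k$ can be found by bisection, and left-optimality at $\lambda\in\frac12\Z$ is equivalent to optimality at $\lambda-1/(8N)$. So the rule runs in polynomial time with an NP oracle.

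\begin{proposition}\label{p:box}
Every run has length $T\geq\kappa/(4N+2)-J$. A run that follows the leftmost rule has length $T\leq\kappa+1$.
\end{proposition}
\begin{proof}
Inside each active box of level $j$, mark an interior point $\rho$ at which $\Phi_j$ has positive derivative. Then $\Phi$ is strictly increasing near $\rho$, and we have $2^j<\Phi(\rho)<2^{j+1}$ and $\lambda^*<\rho<\lambda_1$. Charge the box to the pair $(k,j)$ for which $\rho\in(\lambda_{k+1},\lambda_k]$.

If $\rho<\xi_k$, then $\Phi(\rho)<\Phi(\xi_k)$, and Proposition~\ref{p:step} gives $\lambda_{k+1}<\rho\leq\lambda_{k+1}+2N\cdot2^j$. Otherwise $\rho$ lies in $[\xi_k,\lambda_k]$, whose length is at most $\frac12\leq2N\cdot2^j$. Each of these two intervals meets the interiors of at most $2N+1$ boxes of level $j$. So each pair is charged at most $4N+2$ times.

A pair is charged only if $(\lambda_{k+1},\lambda_k]$ meets $\{\lambda\colon2^j<\Phi(\lambda)<2^{j+1}\}$. A family of $T$ disjoint intervals and a family of $J$ disjoint intervals have at most $T+J$ intersecting pairs. Hence $\kappa\leq(4N+2)(T+J)$.

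Now follow the leftmost rule and put $\mu_k=\Phi(\xi_k)$. Proposition~\ref{p:step} gives $\lambda_{k+1}\leq\rho_k-\mu_k$. If $\mu_k=0$, then $\rho_k=\lambda^*$ and this step is the last. Otherwise $\mu_k\geq1/(2N)$ by~\eqref{e:piece}, so $2^j<\mu_k\leq2^{j+1}$ for some level $j$. We have $\Phi_j(\rho_k)=\mu_k$, and $\Phi_j<\mu_k$ to the left of $\rho_k$. Thus the box of level $j$ containing $\rho_k$ is active. All later points $\rho_{k'}$ are less than $\rho_k-2^j$, so no box occurs twice.
\end{proof}

Theorem~\ref{t:steer}(i) follows by applying the first inequality to a shortest run.

\begin{proof}[Proof of Theorem~\ref{t:predict}(i)]
A run of length at most $J$ can be guessed and then checked in polynomial time with an NP oracle. So an oracle from PH decides whether $\Tmin\leq J$, and gives $\Tmin$ exactly in that case.

Suppose that $\Tmin>J$. Active boxes meet $[\lambda^*,\lambda_1]$ and $|\lambda^*|\leq2NW$, so they have descriptions of polynomial length. Activity is tested with three values of $\Phi$. Proposition~\ref{p:stock} therefore yields some $\kappa'\in[\kappa,2\kappa]$. By Proposition~\ref{p:box},
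\[
\Tmin\leq\kappa'+1\leq2(4n+6)\cdot2\Tmin+1\leq(16n+25)\Tmin.\qedhere
\]
\end{proof}

\section{MPG representation of min-max circuits}\label{s:circ}

\subsection{From circuits to instances}

A \emph{min-max circuit} is a sequence of gates. The first two are $\lambda$ and $0$. Each later gate is the minimum or the maximum of two earlier gates, or an earlier gate plus an integer. Every gate computes a nondecreasing function of $\lambda$.

\begin{proposition}\label{p:real}
Let $F_i$ be finitely many outputs of a min-max circuit with $Z$ gates, with $F_i(0)=0$ and $F_i(\lambda)\leq\lambda$. Let $L_i\geq Z$ be distinct integers, and let $\lambda_1$ be a positive integer. In time polynomial in the input length and in $\sum_iL_i$, one can construct an instance with $n\leq Z^2+\sum_iL_i$ and $\lambda^*=0$, in which each strategy selects one output, and the following hold.
\begin{itemize}
\item[(a)] For $\lambda\leq\lambda_1$, the greatest value of $\Phi^\sigma(\lambda)$ over the strategies selecting $i$ is $F_i(\lambda)/L_i$. Hence $\Phi(\lambda)=\max_iF_i(\lambda)/L_i$.
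\item[(b)] If $\sigma$ selects $i$ and is optimal at $\xi\in[0,\lambda_1]$, then $\zeta(\sigma)\leq\xi-F_i(\xi)$. If moreover $F_i(\rho)<F_i(\xi)$, then $\zeta(\sigma)\geq\rho-F_i(\rho)$.
\end{itemize}
\end{proposition}
\begin{proof}
For each layer $l=1,\dots,Z-1$ and each gate $g\leq l+1$, take a variable $x_{g,l}$. The objective is $x_{1,1}$. Impose $x_{1,1}\leq\lambda_1$ and $x_{2,1}\leq0$. For $l\geq2$, impose $x_{g,l}\leq x_{g,l-1}$ for all $g\leq l$, and bound $x_{l+1,l}$ from above by the operation of gate $l+1$ applied to layer $l-1$. A minimum gives two inequalities, and the other operations give one.

Let $y_{i,Z-1}$ denote the variable of output $i$ in the last layer. Add variables $y_{i,l}$ with $y_{i,l}\leq y_{i,l-1}$ for $Z\leq l<L_i$, and finally impose
\[
0\leq\max_i y_{i,L_i-1}.
\]
The choice of Max in this last row is the selected output.

Each turn from a variable goes down one layer, and a turn from layer $1$ leads to the constant node. So, if $\sigma$ selects $i$, every elementary cycle passes through the constant node, has exactly $L_i$ turns, and collects $\lambda$ at most once. Therefore
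\begin{equation}\label{e:corner}
L_i\Phi^\sigma(\lambda)=\min(\lambda+\alpha,\beta)\quad\text{for some }\alpha,\beta\in\Z\cup\{+\infty\}.
\end{equation}
Let $\lambda\leq\lambda_1$. By induction on $l$, the least weight of a path from $x_{g,l}$ down to the constant node is at most the value of gate $g$. Equality holds if $\sigma$ picks a largest argument at each maximum gate. This proves (a), and hence $\lambda^*=0$.

In (b), optimality and (a) give $\min(\xi+\alpha,\beta)=F_i(\xi)\geq0$. Also $\alpha$ is finite, since $F_i(\lambda)\leq\lambda$. So $\zeta(\sigma)=-\alpha\leq\xi-F_i(\xi)$. If $F_i(\rho)<F_i(\xi)$, then $\min(\rho+\alpha,\beta)\leq F_i(\rho)<\beta$, which forces $\rho+\alpha\leq F_i(\rho)$.
\end{proof}

The gate values at $\lambda_1$ form the greatest feasible point of this instance. Thus $\lambda_1$ is the starting value that the initialization of~\cite{PSW} obtains from that point.

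\subsection{Two circuits}

Let $r\geq1$, and let $H\geq256$ be a power of two. For integers $0\leq t<2^r$, put
\[
\theta=H/256,\qquad c_t=(t+\tfrac12)H,\qquad I_t=[c_t-H/4,\ c_t+H/4].
\]
The first circuit approximates a line of very small slope, raised or lowered on each $I_t$ according to a Boolean condition on $t$. The second is an exact staircase. Both can be built in polynomial time, as shown in the Appendix.

\begin{proposition}\label{p:ramp}
Let $\psi$ be a Boolean circuit on $r$-bit integers, and let $s,h$ be integers with $1\leq s<2^h$. There is a min-max circuit with $O(|\psi|+r^2+h(r+\log H))$ gates whose output $g$ satisfies
\[
\bigl|g(\lambda)-s2^{-h}(\lambda/2+e(\lambda))\bigr|\leq3\qquad(0\leq\lambda\leq2^rH)
\]
for some function $e$ with $|e|\leq\theta$. On $I_t$ we have $e=\theta$ if $\psi(t)$ is true, and $e=-\theta$ if it is false. If $\psi$ is unsatisfiable, then $e\leq0$ everywhere.
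\end{proposition}

\begin{proposition}\label{p:stair}
Let $K$ be a power of two with $2\leq K<H$. There is a min-max circuit with $O((r+\log H)^2)$ gates whose output $Y$ satisfies $Y(jH+y)=jK+\min(y,K)$ for $0\leq y\leq H$ and integers $0\leq j<2^{r+1}$.
\end{proposition}

\section{Newton iterations as a programmable walk}\label{s:walk}

A \emph{program} consists of a finite set $\Sigma$ of positive integers with maximum $S$, a start $t_1$ with $S<t_1<2^r$, and Boolean circuits $\psi_s$, $s\in\Sigma$, on $r$-bit integers. For $S<t<t_1$, exactly one $\psi_s(t)$ must be true. At $t_1$, at least one must be true. A \emph{walk} of the program moves from $t_k$ to $t_{k+1}=t_k-s$, where $\psi_s(t_k)$ is true. It stops at the first position $t_{\tau+1}\leq S$, and its length is $\tau$. Only its first move can involve a choice.

To simulate a walk, we keep $\Phi$ almost constant. The size of a Newton step is then almost proportional to the length $L_i$ of the selected cycles. So a tiny change in $\Phi$, which decides the selection, has a large effect on the step.

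\begin{proposition}\label{p:walk}
Given a program, one can construct an instance and a number $H$ with the following properties.
\begin{itemize}
\item[(a)] For every run there is a walk such that $|\lambda_k-c_{t_k}|\leq H/16$ for $k\leq\tau+1$, and $\tau\leq T\leq\tau+2S+2$. The first move of the walk can be read from $\sigma_1$.
\item[(b)] Every walk arises from some run in this way.
\end{itemize}
We have $n\leq Z^2+Z\sum_{s\in\Sigma}s$, where $Z$ is polynomial in $r+\sum_s|\psi_s|$. The construction takes time polynomial in $Z$ and $S$.
\end{proposition}
\begin{proof}
Put $h=2r+6+\lceil\log_2S\rceil$ and
\[
\eta=2^{-h},\quad H=2^{h+r+12},\quad\omega=H/2^{r+6},\quad\lambda_1=c_{t_1},\quad\Gamma=\eta\lambda_1/2.
\]
Then $\Gamma$ is an integer, $\eta\theta\geq32$ and $\eta\omega=64$. Let $g_s$ be given by Proposition~\ref{p:ramp} for $\psi_s$ and $s$. Writing $\lambda^+=\max(\lambda,0)$, define
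\[
F_s(\lambda)=\min\bigl\{\lambda,\ sH+g_s(\lambda^+),\ sH+s\Gamma\bigr\}.
\]
The choice of $h$ gives $s\Gamma\leq\omega$, and $|g_s|\leq\omega$ on $[0,\lambda_1]$. Hence, for $0\leq\lambda\leq\lambda_1$,
\begin{equation}\label{e:size}
F_s(\lambda)\geq\min(\lambda,H/2),\qquad |F_s(\lambda)-sH|\leq\omega\ \text{ if }\lambda\geq(S+1)H.
\end{equation}
For $\lambda\geq(S+1)H$ the term $\lambda$ in $F_s$ is inactive. Let $Z$ be the total number of gates, and apply Proposition~\ref{p:real} with $L_s=sZ$. A strategy optimal at $\xi$ must then select an $s$ that maximizes $F_s(\xi)/s$.

\textbf{The first step.} Let $\xi\in[\lambda_1-\frac12,\lambda_1]$. If $\psi_s(t_1)$ is true, then $g_s(\xi)\geq s\Gamma+s\eta(\theta-\frac14)-3>s\Gamma$, so $F_s(\xi)/s=H+\Gamma$. If it is false, then $g_s(\xi)\leq s\Gamma-s\eta\theta+3<s\Gamma$. Hence $\sigma_1$ selects an $s$ with $\psi_s(t_1)$ true.

Conversely, for each such $s$, Proposition~\ref{p:real}(a) gives a strategy that selects $s$ and is optimal at $\lambda_1-\frac12$. Since $\Phi$ is constant on $[\lambda_1-\frac12,\lambda_1]$, this strategy is optimal on the whole interval, and so is admissible in both schemes. Thus (b) will follow from (a).

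For the selected $s$, put $\rho=\xi_1-4\theta\in I_{t_1}$. Then $g_s(\rho)\leq s\Gamma-s\eta\theta+3<s\Gamma$, so $F_s(\rho)<F_s(\xi_1)$. Proposition~\ref{p:real}(b) and~\eqref{e:size} give
\[
|\lambda_2-(\lambda_1-sH)|\leq\tfrac12+4\theta+\omega\leq H/32.
\]

\textbf{Later steps.} Suppose that $S<t_k<t_1$ and $|\lambda_k-c_{t_k}|\leq H/16$. Then $\xi_k$ and $\rho=\xi_k-\omega/4$ both lie in $I_{t_k}$. On this interval $\lambda\leq\lambda_1-3H/4$, so for every $s$ we have $g_s<s\Gamma$ and $F_s=sH+g_s$.

For the unique $s$ with $\psi_s(t_k)$ true, $g_s(\xi_k)/s\geq\eta(\xi_k/2+\theta)-3$. For all other $s$, this ratio is at most $\eta(\xi_k/2-\theta)+3$. So $\sigma_k$ selects the step prescribed by the program. For this $s$ we have $F_s(\xi_k)-F_s(\rho)\geq s\eta\omega/8-6>0$. Proposition~\ref{p:real}(b) and~\eqref{e:size} now give
\[
|\lambda_{k+1}-(\lambda_k-sH)|\leq\tfrac12+\omega/4+\omega\leq2\omega.
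\]
There are fewer than $2^r$ moves, so the accumulated error is at most $H/32+2^{r+1}\omega=H/16$. This completes the induction.

\textbf{The end of the run.} When the walk stops, $0<\lambda_{\tau+1}\leq(S+1)H$. By Proposition~\ref{p:real}(b) and~\eqref{e:size}, each further step reaches $0$ or subtracts at least $H/2$. So at most $2S+2$ steps remain.
\end{proof}

\begin{example}\label{ex:choice}
Take $\Sigma=\{1\}$ and $t_1=2^r-1$ with $r\geq2$. Every run then has at least $2^r-2$ steps. Now replace $F_1$ by $\min(F_1,H/2)$. Max has the same choices as before, and on the right of~\eqref{e:corner} only $\beta$ changes, to $\min(\beta,H/2)$. So every old run is still a run. But the new output equals $\min(\lambda,H/2)$, and the leftmost rule finishes in one step.
\end{example}

\section{Hardness of prediction and steering}\label{s:hard}

\subsection{Sublinear factors}

The program below first carries out a PSPACE computation. It then crosses a long stretch at speed $2$ or at speed $S$, depending on the outcome.

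\begin{proof}[Proof of Theorems~\ref{t:predict}(ii) and~\ref{t:steer}(ii)]
Let $\mathcal L$, $f$, $w$ and $M$ be as in Proposition~\ref{p:CF}. We may assume that $w$ is long. For an integer constant $c$ to be chosen, put
\[
S=2|w|^c,\qquad R=M+2S+4+2^{|w|},\qquad P=SR.
\]
For $0\leq i\leq M$, $j\in\{0,1\}$ and $a\in\{0,\dots,4\}$, write $[i,j,a]$ for the position $P+10(M-i)+5j+a$. We call $j$ the \emph{lane}. The program starts at $t_1=P+10M+10$, with $r$ the bit length of $t_1$, and has the following moves.
\begin{itemize}
\item From $t_1$, move to $[0,j,0]$ for a permitted lane $j$.
\item From $[i,j,a]$ with $i<M$, move to $[i+1,j,f(w,i,a)]$.
\item From $[M,j,a]$, move to $P-2$ if exactly one of $j=1$ and $a=0$ holds. Otherwise move to $P-1$.
\item From $t<P$, move to $t-S$ if $t$ is even, and to $t-2$ if $t$ is odd.
\end{itemize}
All steps lie in $\Sigma=\{1,\dots,14,S\}$, and the circuits $\psi_s$ can be built in time polynomial in $|w|+\log S$.

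Call a lane \emph{fast} if its walk passes through $P-2$, and \emph{slow} otherwise. Lane $0$ is fast exactly when $w\in\mathcal L$, and lane $1$ is fast exactly when $w\notin\mathcal L$. Moves below $P$ preserve parity. So, by Proposition~\ref{p:walk}, the runs satisfy
\begin{equation}\label{e:gap}
\begin{aligned}
T&\leq(M+2+R)+2S+2\leq2R&&\text{in the fast lane,}\\
T&\geq(P-1-S)/2\geq SR/4&&\text{in the slow lane.}
\end{aligned}
\end{equation}

For long $w$ we have $\log_2S\leq|w|$, and hence $Z\leq|w|^{c_0}$ with $c_0$ independent of $c$. If $c\geq c_0$, then $n\leq Z^2+(S+105)Z\leq3S^{1+c_0/c}$. Fix $c\geq c_0$ with $(1+c_0/c)(1-\epsilon)<1$. The instance then has polynomial size, and $n^{1-\epsilon}<S/12$ for long $w$.

For Theorem~\ref{t:predict}(ii), permit only lane $0$. By~\eqref{e:gap}, an $n^{1-\epsilon}$-estimate is less than $SR/4$ if and only if $w\in\mathcal L$.

For Theorem~\ref{t:steer}(ii), permit both lanes. Then $\Tmin\leq2R$, and for long $w$ the value of $Q$ at the input length is at most $R$. The rule therefore takes fewer than $(S/12)\cdot3R=SR/4$ steps. So its first strategy enters the fast lane, and this lane tells us whether $w\in\mathcal L$.
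\end{proof}

The bounds~\eqref{e:gap} hold for all runs. Consequently, Theorem~\ref{t:predict}(ii) remains true if $\Tmin$ is replaced by the number of steps taken with any particular MPG solver.

\subsection{Exponential factors}

Here $\Phi$ is a coarse staircase, unless a Boolean circuit has a satisfying assignment. In that case part of one stair is replaced by very many small ones.

\begin{proof}[Proof of Theorem~\ref{t:predict}(iii)]
Let $\psi$ be a large Boolean circuit with $r\geq1$ inputs. Put $\nu=|\psi|+r^2+4r$, $H=2^{2\nu+8}$ and $K=2^{\nu+8}$, so that $\theta=2^{2\nu}$. Proposition~\ref{p:ramp}, with $s=1$ and $h=\nu-1$, gives a function $g$ within $3$ of $2^{-\nu}(\lambda+2e(\lambda))$. With $Y$ from Proposition~\ref{p:stair}, put
\[
G(\lambda)=Y(\lambda+H/2)-K/2+2^\nu.
\]
On $[0,2^rH]$ we have $G(\lambda)\geq2^{-\nu}\lambda+2^\nu$, with equality at each $c_t$. Moreover, $G$ increases only on the $2^r$ intervals $[c_t,c_t+K]$. Apply Proposition~\ref{p:real}, with $\lambda_1=2^rH$ and $L=Z$, to the single output
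\[
F(\lambda)=\min\bigl\{\lambda,\ K+\max(G(\lambda^+),g(\lambda^+))\bigr\}.
\]
Here $Z=O(\nu^2)$, so $n=O(\nu^4)$.

Suppose that $\psi$ is unsatisfiable. Then $g\leq G$. Under the leftmost rule, Proposition~\ref{p:real}(b) gives $\lambda_{k+1}\leq\rho_k-F(\rho_k)$. If $F(\rho_k)=\rho_k$, the run ends. Otherwise $\rho_k$ lies in some $[c_t,c_t+K]$ and $F(\rho_k)>K$, so $\lambda_{k+1}<c_t$. Hence $\Tmin\leq2^r+1$.

Suppose that $\psi(t)$ is true, and let $I=[c_t-\theta/2,c_t]$. On $I$ we have $g\geq2^{-\nu}c_t+\frac32\,2^\nu-3\geq G$ and $K+g\leq2^{r+1}K\leq\lambda$. So $F=K+g$ on $I$. Since $2^{-\nu}K>6$, it follows that $F(\rho)<F(\rho+K)$ whenever both points lie in $I$.

Put $D=2^{r+2}K$. We claim that each run visits every interval $[y,y+D]\subseteq I$. Indeed, if $\lambda_k>y+D$, then $\rho=y+D-K-1$ satisfies $F(\rho)<F(\xi_k)$, and therefore $\lambda_{k+1}\geq\rho-2^{r+1}K\geq y$. Hence $\Tmin\geq|I|/(2D)=2^{\nu-r-12}$.

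The ratio between the two cases is at least $2^{\nu/2-13}$, which exceeds $2^{n^{1/5}}$ for large $\nu$. So a $2^{n^{1/5}}$-estimate decides satisfiability.
\end{proof}

All our hard instances minimize a single variable, so they are tropical linear programs. Every node of their games has the same value, so $\Phi$ is also the spectral function of~\cite{GKS}. The hardness statements therefore apply to the Newton iteration of~\cite{GKS} with left-optimal strategies of Max as well.

\section{Pseudoquadratic optimization}\label{s:quad}

The pseudoquadratic problem of~\cite[Section 7]{PSW} has the objective $x^-\otimes C\otimes x\oplus x^-\otimes p\oplus q^-\otimes x$. For integer data, its pieces are as in~\eqref{e:piece} but with $0\leq\gamma\leq l$. The iterates, including $\lambda_1$, are rationals with denominator at most $N$. In the integer scheme, $\xi_k$ is the largest such rational below $\lambda_k$.

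\begin{proposition}
Theorems~\ref{t:predict} and~\ref{t:steer} hold, with the same constants, for pseudoquadratic instances with integer data and a finite optimal value.
\end{proposition}
\begin{proof}
Slopes still lie in $\{0\}\cup[1/N,1]$, so Proposition~\ref{p:step} is unchanged. Positive values $\Phi(\xi_k)$ are now at least $1/N^2$, so we let the levels start at $2^j\geq1/(2N^2)$. Since $\lambda_k-\xi_k\leq1/N\leq2N\cdot2^j$, the proof of Proposition~\ref{p:box} applies as written. Pieces meet at rationals with denominator at most $N^2$, so left-optimality at $\lambda_k$ is tested at $\lambda_k-1/(2N^3)$. This gives part (i) of both theorems.

For the hardness statements, let all entries of $C$ be $-\infty$. The functions $\Phi^\sigma$ do not change. The arguments of Sections~\ref{s:walk} and~\ref{s:hard} allow any nonnegative $\xi_k\in[\lambda_k-\frac12,\lambda_k]$, so they still apply.
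\end{proof}

\appendix

\section{Proofs of Propositions~\ref{p:ramp} and~\ref{p:stair}}

For a positive integer $c$, the \emph{fold} with parameter $c$ is
\[
(u,v)\longmapsto(\max(u,v)-c,\ \min(u,v)+c).
\]
It uses four gates, preserves $u+v$, and replaces $u-v$ by $|u-v|-2c$. In particular, it turns the bound $|u-v|\leq4c$ into $|u-v|\leq2c$.

Put $R=2^{r+1}H$. If $|u-v|\leq R$, then after the folds with $c=R/4,R/8,\dots,1$ both entries are within $1$ of $(u+v)/2$. Denote the first entry by $\operatorname{av}(u,v)$.

\begin{proof}[Proof of Proposition~\ref{p:ramp}]
We first read $t$ from $\lambda$. Start with $(u_{r+1},v_{r+1})=(\lambda,0)$. For $i=r,\dots,1$, obtain $(u_i,v_i)$ from $(u_{i+1},v_{i+1})$ by the fold with $c=2^{i-2}H$. Put $\Delta_i=u_i-v_i$. For $0\leq\lambda\leq2^rH$ and $i\leq r$,
\[
u_i=\frac{\lambda+\Delta_i}2,\qquad v_i=\frac{\lambda-\Delta_i}2,\qquad\Delta_i=|\Delta_{i+1}|-2^{i-1}H,
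\]
and $|\Delta_i|\leq2^{i-1}H$. Each $\Delta_i$ is $1$-Lipschitz, and $\Delta_i(c_t)$ is an odd multiple of $H/2$. So the signs of $\Delta_1,\dots,\Delta_r$ are constant for $|\lambda-c_t|<H/2$, and $|\Delta_i|\geq H/4$ on $I_t$.

Since $|\Delta_1(c_t)|=H/2$, reversing the recursion recovers $c_t=\Delta_{r+1}(c_t)$ from the signs. Thus $\psi(t)$ is computed from the signs by a Boolean circuit of size $O(|\psi|+r^2)$, which we may take to have negations only at its inputs. Replace the input ``$\Delta_i>0$'' by $u_i$ and its negation by $v_i$. Replace AND by $\min$ and OR by $\max$.

By induction over the gates, for $|\lambda-c_t|<H/2$ the output $X$ is greater than $\lambda/2$ if $\psi(t)$ is true, and less than $\lambda/2$ if it is false. On $I_t$ the difference is at least $H/8$ in absolute value. Let $e$ be $X-\lambda/2$ truncated to $[-\theta,\theta]$. It has the stated properties, the last one by continuity.

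Put $z=\lambda/2+e$ and $a=\operatorname{av}(\lambda,0)$. The gate $\tilde z=\max\{a-\theta,\min(X,a+\theta)\}$ is within $1$ of $z$. Write $s=\sum_{i<h}s_i2^i$ in binary. The recursion $z_0=0$, $z_{i+1}=(z_i+s_iz)/2$ gives $z_h=s2^{-h}z$. We imitate it by $\tilde z_0=0$ and $\tilde z_{i+1}=\operatorname{av}(\tilde z_i,s_i\tilde z)$.

Suppose that $|\tilde z_i-z_i|\leq3$. Then both arguments of $\operatorname{av}$ have absolute value at most $2^{r-1}H+\theta+3\leq R/2$, and the next error is at most $(3+1)/2+1=3$. So $g=\tilde z_h$ is as required. Each of the $h+1$ uses of $\operatorname{av}$ costs $O(r+\log H)$ gates.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:stair}]
Let $0\leq\lambda\leq R$, and let $P$ be a power of two with $4\leq P\leq R$. Apply the folds with $c=R/4,\dots,P/4$ to $(\lambda,0)$. By induction, the resulting $|u-v|$ is the distance from $\lambda$ to the nearest odd multiple of $P/2$. Hence
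\[
\Theta_P(\lambda):=\min(u,v)+P/4=\tfrac12\bigl(\lambda+\operatorname{dist}(\lambda,P\Z)\bigr).
\]
Equivalently, $\Theta_P(jP+y)=jP/2+\min(y,P/2)$ for $0\leq y\leq P$. The composition $Y=\Theta_{2K}\circ\dots\circ\Theta_{H/2}\circ\Theta_H$ has the required values and size.
\end{proof}

\end{document}
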